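\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of the limit theorem for time-weighted least squares in integrated Galton-Watson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lu (2026) on the joint limit of the $1/t$-weighted least squares estimator in an integrated Galton-Watson process. One summation by parts gives both the asymptotic variance of the intercept and the limit of the slope. The two limits are independent because they are generated by different immigrants. No convergence theorem for stochastic integrals is needed, and finite variances suffice, in place of moments of order $2+\delta$.
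\end{abstract}

\section{Introduction}

Inference for count time series with a unit root has developed quickly in recent years \citep{barczy2014,lu2026a,lu2026b,luispany2026}. The reference model is the Galton-Watson process with immigration:
\begin{equation}\label{gw}
X_0=0,\qquad X_t=\sum_{i=1}^{X_{t-1}}Z_{i,t}+\epsilon_t,\quad t\ge1.
\end{equation}
The $Z_{i,t}$ and $\epsilon_t$ are mutually independent, nonnegative integer-valued variables. The $Z_{i,t}$ have a common law with mean $m$ and variance $\sigma^2\in(0,\infty)$. The $\epsilon_t$ have a common law with mean $\mu>0$ and variance $b<\infty$. A subscript $0$ marks a true value, and we assume throughout that the process is integrated, that is, $m_0=1$.

In this case ordinary least squares (OLS) does not estimate $\mu$ consistently. \citet{wei1990} introduced weighted least squares (WLS) with weights $1/(1+X_{t-1})$, and found the limit law of the intercept when $2\mu_0>\sigma_0^2$. The remaining cases, where the rates are different, are treated by \citet{lu2026b}. \citet{lu2026a} proposed the weights $1/t$. The main theorem of that paper gives, under moments of order $2+\delta$, a joint limit for slope and intercept that holds for every value of $2\mu_0/\sigma_0^2$. Its proof, the only one we know of, uses the weak convergence theory of stochastic integrals \citep{jakubowski1989} and Rosenthal's inequality, and argues informally for the independence of the two limits. \citet{luispany2026} obtain an analogue for the INAR(2) model under an eighth moment condition. Their model does not include \eqref{gw}, and we have not compared our argument with their proof.

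In this note, we prove the whole theorem of \citet{lu2026a}, independence included, by a simpler argument that requires only finite variances. As in the original, the starting points are the diffusion approximation of \citet{wei1989} and the martingale central limit theorem (CLT). No result of \citet{lu2026a} is assumed.

Section 2 states the results and explains the argument. Section 3 compares it with earlier work, and Section 4 is a brief conclusion. The complete proofs are in the appendix.

\section{The estimator}

Let $(\tilde m,\tilde\mu)$ minimize $\sum_{t=1}^n(X_t-mX_{t-1}-\mu)^2/t$. We will see that the minimizer is unique with probability tending to one, so its definition on the complementary event does not matter. Put $W_t=X_t-X_{t-1}-\mu_0$, $H_n=\sum_{t=1}^n1/t\sim\ln n$, and
\[
S_n=\sum_{t=1}^n\frac{W_t}{t},\qquad
A_n=\frac1n\sum_{t=1}^n\frac{X_{t-1}}{t},\qquad
Q_n=\frac1{n^2}\sum_{t=1}^n\frac{X_{t-1}^2}{t},\qquad
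R_n=\frac1n\sum_{t=1}^n\frac{X_{t-1}W_t}{t}.
\]
The normal equations are
\begin{equation}\label{normal}
Q_n\,n(\tilde m-1)+A_n(\tilde\mu-\mu_0)=R_n,\qquad
A_n\,n(\tilde m-1)+H_n(\tilde\mu-\mu_0)=S_n.
\end{equation}

Write $\tilde X_{n,s}=X_{\lfloor ns\rfloor}/n$, and let $\Rightarrow$ stand for weak convergence. Under the assumptions of Section 1, Theorem 2.1 of \citet{wei1989} [see also \citealp[Theorem 1.1]{barczy2021}] states that, in the Skorohod space $\mathcal D([0,\infty))$,
\begin{equation}\label{cir}
\tilde X_n\Rightarrow Y,\qquad \mathrm dY_s=\mu_0\dd s+\sigma_0\sqrt{Y_s}\dd B_s,\quad Y_0=0.
\end{equation}
Here $B$ is a standard Brownian motion, and the unique solution $Y$ is continuous and nonnegative.

\begin{thm}\label{thm1}
Let $Z\sim N(0,\sigma_0^2\mu_0)$ be independent of $Y$. As $n\to\infty$:
\begin{itemize}
\item[$a)$] $S_n/\sqrt{\ln n}\Rightarrow Z$;
\item[$b)$] $(\tilde X_n,\,S_n/\sqrt{\ln n})\Rightarrow(Y,Z)$;
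\item[$c)$] $A_n\Rightarrow\int_0^1\frac{Y_s}{s}\dd s$ and $Q_n\Rightarrow\int_0^1\frac{Y_s^2}{s}\dd s$, jointly with $b)$;
\item[$d)$] $R_n\Rightarrow\sigma_0\int_0^1\frac{Y_s^{3/2}}{s}\dd B_s$, jointly with $b)$ and $c)$.
\end{itemize}
\end{thm}

The proof rests on two observations. The first is a summation by parts. Since $X_0=0$ and $\frac1t-\frac1{t+1}=\frac1{(t+1)^2}+\frac1{t(t+1)^2}$, we have, for $p=1,2$,
\begin{equation}\label{abel}
\sum_{t=1}^n\frac{X_t^p-X_{t-1}^p}{t}
=\frac{X_n^p}{n}+\sum_{t=1}^n\frac{X_{t-1}^p}{t^2}+r_{n,p},
\qquad r_{n,p}=\sum_{t=1}^{n-1}\frac{X_t^p}{t(t+1)^2}.
\end{equation}
For $p=1$, the left side is $\mu_0H_n+S_n$, while the sum on the right is the main part of the conditional variance of $S_n$, up to the factor $\sigma_0^2$. So the martingale $S_n$ controls its own conditional variance, and the crude bound $S_n=O_P(\sqrt{\ln n})$ already gives the law of large numbers needed for $a)$. For $p=2$, the identity expresses $R_n$ through ordinary Riemann sums, which reduces $d)$ to the argument for $c)$.

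The second observation gives $b)$. Up to negligible errors, $S_n$ is determined by the immigrants who arrive before time $n/\ln n$ and their descendants, whereas $\tilde X_n$ is determined by the later immigrants and their descendants. These two populations are independent.

Solving \eqref{normal} then gives Theorem 2 of \citet{lu2026a}, without its moment condition of order $2+\delta$.

\begin{thm}\label{thm2}
In model \eqref{gw} with $m_0=1$, $\mu_0>0$, $0<\sigma_0^2<\infty$ and $b_0<\infty$,
\[
\begin{bmatrix}n(\tilde m-1)\\[3pt] \sqrt{\ln n}\,(\tilde\mu-\mu_0)\end{bmatrix}
\Rightarrow
\begin{bmatrix}\sigma_0\int_0^1\frac{Y_s^{3/2}}{s}\dd B_s\Big/\int_0^1\frac{Y_s^2}{s}\dd s\\[5pt] Z\end{bmatrix}
\qquad\text{as }n\to\infty,
\]
where $Z\sim N(0,\sigma_0^2\mu_0)$ is independent of $Y$.
\end{thm}

\section{Discussions}

\subsection{Comparison with the original proof}

We keep three elements of \citet{lu2026a}: the reduction to the four sums in \eqref{normal}, the use of the martingale CLT for $S_n$, and the truncation of the Riemann sums near zero. The other steps change as follows.

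\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{3cm}|p{5.7cm}|p{4.3cm}|}
\hline
Step & \citet{lu2026a} & This note\\ \hline
Limit of $R_n$ & Convergence theorem for stochastic integrals, a uniform tightness criterion, and $L^q$ maximal bounds & Identity \eqref{abel} with $p=2$, and It\^o's formula\\ \hline
Conditional variance of $S_n$ & An $L^2$ estimate for a sum of correlated terms (details omitted there) & Identity \eqref{abel} with $p=1$\\ \hline
Tails of $W_t$ & Rosenthal's inequality and moments of order $2+\delta$ & Convergence of $W_t^2/t$ in law and of its mean\\ \hline
Independence of $Z$ and $Y$ & Informal argument & Early and late immigrants\\ \hline
\end{tabular}
\end{center}

The individual devices are classical. Expanding $X_t^2-X_{t-1}^2$ to avoid a stochastic integral is standard in unit root regression \citep{phillips1987}. The corresponding form of the OLS limit for count processes can be found, for instance, in \citet[Section 3.2]{luispany2026}. Splitting a population according to its ancestors is the branching property \citep{athreya1972}. Our use of it makes rigorous the intuition of \citet{lu2026a} that $Z$ originates near $s=0$.

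\subsection{The behavior at the origin}

\citet{lu2026a} justifies the existence of the limiting integrals by asserting that $Y_s/s\to\mu_0$ almost surely as $s\downarrow0$. This assertion does not hold. By \eqref{cir}, for every $s>0$ the law of $Y_s/s$ is the limit law of $X_t/t$. It is therefore the law of $Y_1$, whose variance is $\sigma_0^2\mu_0/2>0$. The theorem is unaffected, because the bounds $\E[Y_s^p]\le Cs^p$, $p=1,2$, are enough for all the integrals to exist, as the appendix shows.

\section{Conclusion}

The joint limit of the $1/t$-WLS estimator follows from the classical diffusion approximation and martingale CLT through a summation by parts and a splitting of the immigrants. It holds whenever the two variances of the model are finite. Formula \eqref{ito} below also writes the limit of the slope as a function of the path of $Y$ with no stochastic integral, which is convenient for simulating critical values.

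\appendix

\section{Proof of Theorem 1}

Besides \eqref{cir}, we quote two textbook results.
\begin{itemize}
\item[(I)] If nonnegative integrable variables satisfy $\xi_t\Rightarrow\xi$ and $\E[\xi_t]\to\E[\xi]<\infty$, then $(\xi_t)$ is uniformly integrable \citep[Theorem 3.6]{billingsley1999}.
\item[(II)] Let $(\xi_t,\F_t)$ be square integrable martingale differences, and let $a_n,v$ be positive constants. Suppose that $a_n^{-1}\sum_{t\le n}\E[\xi_t^2\mid\F_{t-1}]\to v$ in probability, and that $a_n^{-1}\sum_{t\le n}\E[\xi_t^2;\,\xi_t^2>\eta a_n]\to0$ for every $\eta>0$. Then $a_n^{-1/2}\sum_{t\le n}\xi_t\Rightarrow N(0,v)$ \citep[Corollary 3.1]{hall1980}.
\end{itemize}

\paragraph{Moments.}
Let $\F_t=\sigma(X_0,\dots,X_t)$, and let $C$ denote constants depending only on $\mu_0,\sigma_0,b_0$. By \eqref{gw}, $\E[W_t\mid\F_{t-1}]=0$ and $\E[W_t^2\mid\F_{t-1}]=\sigma_0^2X_{t-1}+b_0$. Since $X_t=\mu_0t+\sum_{j\le t}W_j$ and the $W_j$ are orthogonal,
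\begin{equation}\label{mom}
\E[X_t]=\mu_0t,\qquad \E[W_t^2]=\sigma_0^2\mu_0(t-1)+b_0\le Ct,\qquad \E[X_t^2]\le Ct^2,\qquad \E[S_n^2]\le CH_n.
\end{equation}
In particular, the nonnegative remainders in \eqref{abel} satisfy $\E[r_{n,1}]\le C$ and $\E[r_{n,2}]\le CH_n$. Also $\E[Y_1]=\mu_0$, because $X_t/t\Rightarrow Y_1$ and $X_t/t$ is bounded in $L^2$.

Let $\varphi$ be the characteristic function of $Z_{1,1}-1$. For fixed real $u$, we have $t\log\varphi(u/\sqrt t)\to-\sigma_0^2u^2/2$. As $X_{t-1}/t\Rightarrow Y_1$ and $|\varphi|\le1$,
\[
\E\big[e^{iuW_t/\sqrt t}\big]
=\E\big[\varphi(u/\sqrt t)^{X_{t-1}}\big]\,\E\big[e^{iu(\epsilon_1-\mu_0)/\sqrt t}\big]
\to\E\big[e^{-\sigma_0^2u^2Y_1/2}\big].
\]
Hence $W_t^2/t\Rightarrow\sigma_0^2Y_1N^2$, with $N$ standard normal and independent of $Y_1$. This limit has mean $\sigma_0^2\mu_0=\lim_t\E[W_t^2/t]$, so (I) gives
\begin{equation}\label{ui}
\rho(K):=\sup_{t\ge1}\E\big[W_t^2/t;\ W_t^2/t>K\big]\to0\qquad\text{as }K\to\infty.
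\end{equation}

\paragraph{Proof of $a)$.}
By \eqref{abel} with $p=1$ and by \eqref{mom},
\[
\sum_{t=1}^n\frac{X_{t-1}}{t^2}=\mu_0H_n+S_n-\frac{X_n}{n}-r_{n,1}=\mu_0\ln n+O_P(\sqrt{\ln n}).
\]
Apply (II) with $\xi_t=W_t/t$ and $a_n=\ln n$. The normalized conditional variance $(\ln n)^{-1}\sum_{t\le n}(\sigma_0^2X_{t-1}+b_0)/t^2$ tends to $\sigma_0^2\mu_0$ in probability. Since $\xi_t^2\le W_t^2/t$, the Lindeberg sum is at most $\rho(\eta\ln n)H_n/\ln n$, which tends to $0$ by \eqref{ui}.

\paragraph{Proof of $b)$.}
Let $n\ge3$ and $k=\lfloor n/\ln n\rfloor$. By the branching property, we may realize $X$ as $X'+X''$, where $X'$ and $X''$ are independent processes of the form \eqref{gw}, with immigration $\epsilon_t\mathbf 1_{t\le k}$ and $\epsilon_t\mathbf 1_{t>k}$ respectively. Since $X=X'$ up to time $k$, the variable $S_k$ is independent of $X''$.

The process $X'$ is a nonnegative submartingale with $\E[X'_t]\le\mu_0k$ for all $t$. Doob's maximal inequality and \eqref{mom} give, for every $\eta>0$,
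\[
\Prob\Big(\sup_{t\ge0}X'_t>\eta n\Big)\le\frac{\mu_0k}{\eta n}\to0,
\qquad
\frac{\E[(S_n-S_k)^2]}{\ln n}\le\frac{C\ln(n/k)}{\ln n}\to0.
\]
Thus $(\tilde X_{n,s},\,S_n/\sqrt{\ln n})$ differs by $o_P(1)$, uniformly in $s$, from $(X''_{\lfloor ns\rfloor}/n,\,S_k/\sqrt{\ln n})$. By \eqref{cir} and $a)$, the components of this second pair converge weakly to $Y$ and to $Z$. They are independent, so the second pair converges to the product law, and hence so does the first.

\paragraph{Proof of $c)$.}
We also treat $J_n=n^{-1}\sum_{t\le n}X_{t-1}^2/t^2$, which is needed for $d)$. The variables $A_n$, $Q_n$, $J_n$ are equal to
\[
\int_0^1\frac{\tilde X_{n,s}^{\,p}}{(\lceil ns\rceil/n)^q}\dd s
\qquad\text{with }(p,q)=(1,1),\ (2,1),\ (2,2),\text{ respectively}.
\]
By Skorohod's representation theorem, we may assume in this step that the convergence in $b)$ is almost sure. Then $\tilde X_n\to Y$ uniformly on $[0,1]$, because $Y$ is continuous. For each $\eta\in(0,1)$, the integral over $[\eta,1]$ therefore tends to $\int_\eta^1Y_s^ps^{-q}\dd s$.

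By \eqref{mom}, $\E[\tilde X_{n,s}^{\,p}]\le Cs^p$, and by Fatou's lemma, $\E[Y_s^p]\le Cs^p$. As $q\le p$, both the integral over $[0,\eta]$ and $\int_0^\eta Y_s^ps^{-q}\dd s$ have mean at most $C\eta$. So $\int_0^1Y_s^ps^{-q}\dd s$ is almost surely finite, and it is the limit in probability of the full integral. Consequently, jointly with $b)$,
\begin{equation}\label{riemann}
\Big(\frac{X_n}{n},A_n,Q_n,J_n\Big)\Rightarrow
\Big(Y_1,\int_0^1\frac{Y_s}{s}\dd s,\int_0^1\frac{Y_s^2}{s}\dd s,\int_0^1\frac{Y_s^2}{s^2}\dd s\Big).
\end{equation}

\paragraph{Proof of $d)$.}
Split $W_t^2/t$ according to whether it exceeds $K$. After conditional centering, the bounded parts are orthogonal with variance at most $K^2$, and the other parts have $L^1$ norm at most $2\rho(K)$. Hence
\[
\E\bigg|\frac1n\sum_{t=1}^n\frac{W_t^2-\sigma_0^2X_{t-1}-b_0}{t}\bigg|\le\frac K{\sqrt n}+2\rho(K).
\]
Taking $K=n^{1/4}$, we get $n^{-1}\sum_{t\le n}W_t^2/t=\sigma_0^2A_n+o_P(1)$. Now insert
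\[
X_t^2-X_{t-1}^2=2X_{t-1}W_t+2\mu_0X_{t-1}+W_t^2+(2\mu_0W_t+\mu_0^2)
\]
into \eqref{abel} with $p=2$, and divide by $n$. The terms $(2\mu_0S_n+\mu_0^2H_n)/n$ and $r_{n,2}/n$ are $o_P(1)$, so
\begin{equation}\label{discreteito}
2R_n=\Big(\frac{X_n}{n}\Big)^2+J_n-(2\mu_0+\sigma_0^2)A_n+o_P(1).
\end{equation}
The same relation holds for the diffusion:
\begin{equation}\label{ito}
2\sigma_0\int_0^1\frac{Y_s^{3/2}}{s}\dd B_s
=Y_1^2+\int_0^1\frac{Y_s^2}{s^2}\dd s-(2\mu_0+\sigma_0^2)\int_0^1\frac{Y_s}{s}\dd s.
\end{equation}
Indeed, the stochastic integral exists because $\int_0^1Y_s^3s^{-2}\dd s\le(\max_{s\le1}Y_s)\int_0^1Y_s^2s^{-2}\dd s<\infty$ almost surely. To obtain \eqref{ito}, apply It\^o's formula to $Y_s^2/s$ on $[\eta,1]$ and let $\eta\downarrow0$, using $\E[Y_\eta^2/\eta]\le C\eta$. Together, \eqref{riemann}, \eqref{discreteito} and \eqref{ito} prove $d)$. \qed

\section{Proof of Theorem 2}

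We have $\int_0^1Y_s^2s^{-1}\dd s>0$ almost surely. Indeed, on the event that $Y$ vanishes on $[0,1]$, the martingale part of \eqref{cir} has zero quadratic variation there, which forces $Y_1=\mu_0>0$. This event is therefore null.

By Theorem~\ref{thm1}, $A_n^2/H_n$ and $A_nS_n/H_n$ are $o_P(1)$. So $Q_n-A_n^2/H_n>0$ with probability tending to one, and on this event \eqref{normal} has the unique solution
\[
n(\tilde m-1)=\frac{R_n-A_nS_n/H_n}{Q_n-A_n^2/H_n},
\qquad
\tilde\mu-\mu_0=\frac{S_n-A_n\,n(\tilde m-1)}{H_n}.
\]
By Theorem~\ref{thm1} and the continuous mapping theorem, the first expression converges to the stated ratio, jointly with $S_n/\sqrt{\ln n}\Rightarrow Z$. In particular $A_n\,n(\tilde m-1)=O_P(1)$, so the second expression gives $\sqrt{\ln n}\,(\tilde\mu-\mu_0)=S_n/\sqrt{\ln n}+o_P(1)$. This proves the joint convergence. \qed

\end{document}
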